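\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hmargin=0.12\paperwidth,vmargin=0.16\paperwidth]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\Her}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bM}{\mathbf M}
\newcommand{\LUE}{\mathrm{LUE}}
\DeclareMathOperator{\tr}{Tr}
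\DeclareMathOperator{\diag}{diag}

\title{\bfseries\Large How Much of the Laguerre Unitary Process\\ Can Run in Continuous Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We study all the ways of writing an $N\times N$ matrix from the Laguerre Unitary Ensemble with parameter $a\geq0$ as a sum of independent positive semi-definite random matrices. We show that the summands of trace at most $\tau$ contribute at most $C\tau(a+1+\tau)$ to the expected trace. Here $C$ is an absolute constant, and the order is optimal for all $0<\tau\leq N$. An infinitely divisible summand contributes at most $4(a+1)/e$, while $a+1$ is attained. Hence, in any non-decreasing continuous-time interpolation of Ipsen's Laguerre Unitary Process with independent increments, all but at most $4/e$ of the expected trace $N^2$ gained per unit time comes from jumps at deterministic times. We also show that the one-step transition kernel of the eigenvalues, taken over all real initial spectra, has a Markov $k$-th root if and only if $k$ divides $N$.
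\end{abstract}

\section{Introduction}

The Laguerre Unitary Ensemble (LUE), or complex Wishart distribution, is a matrix analogue of the gamma distribution. Ipsen~\cite{Ipsen} used it to build a matrix analogue of the gamma process. This is the Laguerre Unitary Process (LUP), a random walk on $N\times N$ Hermitian matrices whose eigenvalues are determinantal in space and time. Unlike the gamma process, it lives in discrete time: as observed in~\cite{Ipsen}, stationary independent LUE increments require a time step $s>1-1/N$. In this paper we ask what can be gained by allowing increments that are not stationary, not unitarily invariant and not LUE distributed. We also allow an arbitrary part of the process to remain discrete.

The obstruction has a long history. L\'evy~\cite{Levy} discovered that Wishart laws need not be infinitely divisible, and Gindikin~\cite{Gindikin} determined their convolution powers. Other proofs and extensions were given by Shanbhag~\cite{Shanbhag} and by Peddada and Richards~\cite{PR}. Degenerate scale matrices are treated in~\cite{Mayerhofer} and non-central laws in~\cite{GMM}. These results say when the whole law is divisible, or when a law of Wishart type exists. They leave open the possibility that a LUE matrix is an infinitely divisible matrix plus a small independent correction. This may even seem likely for large $N$, since the Marchenko--Pastur law is freely infinitely divisible and has infinitely divisible matrix models~\cite{BG}. We will see that it is far from true. We are not aware of earlier bounds of the kind given below.

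Throughout, $\Her_N$ is the space of $N\times N$ Hermitian matrices, and $X\leq Y$ means that $Y-X$ is positive semi-definite. Gamma variables have unit scale.

\begin{definition}
For $a>-1$, let $\LUE(N,a)$ be the law on $\Her_N$ with density proportional to $\det(X)^ae^{-\tr X}$ on the positive definite matrices. A \emph{factorisation} of $\LUE(N,a)$ is a finite family $\bX_1,\ldots,\bX_m$ of independent positive semi-definite random matrices whose sum has this law. A member of a factorisation is called a \emph{factor}.
\end{definition}

Positivity is only a normalisation. Any independent Hermitian summands become positive semi-definite after deterministic shifts that add up to zero (Lemma~\ref{lem:shift}). The law $\LUE(N,a)$ has mean $(N+a)I$, so the expected trace to be shared among the factors is $N(N+a)$. The LUP starts at zero and has i.i.d.\ $\LUE(N,0)$ increments. Its law at time $t=1,2,\ldots$ is $\LUE(N,N(t-1))$.

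Our main result determines how much of the trace can be carried by small summands.

\begin{theorem}\label{thm:small}
There are absolute constants $c,C>0$ with the following property. For all $N\geq1$, $a\geq0$ and $\tau>0$, every factorisation of $\LUE(N,a)$ satisfies
\begin{align}
\sum_i\prob(\tau\leq\tr\bX_i\leq2\tau)&\leq C(a+1+\tau),\label{count}\\
\sum_i\E\big[\tr\bX_i\,\one_{\tr\bX_i\leq\tau}\big]&\leq C\tau(a+1+\tau).\label{mass}
\end{align}
If $\tau\leq N$, there is a factorisation for which the left-hand side of~\eqref{mass} is at least $c\tau(a+1+\tau)$.
\end{theorem}

The bounds depend neither on the dimension nor on the number of summands. For integer $\tau$, the right-hand side of~\eqref{mass} has the order of the expected trace of $\LUE(\tau,a)$. Thus summands of size at most $\tau$ never account for more than a constant times the trace of a $\tau\times\tau$ ensemble. For infinitely divisible factors the comparison is with a single gamma variable, and the constants are explicit.

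\begin{theorem}\label{thm:ID}
Let $N\geq1$ and $a>-1$, and let $\bZ$ be an infinitely divisible factor of $\LUE(N,a)$ with L\'evy measure $\nu$. Then
\begin{equation}\label{ID}
\E\bZ\leq(a+1)I,\qquad
\E\tr\bZ\leq\frac4e(a+1),\qquad
\int_{\tau\leq\tr X\leq2\tau}e^{\tr X}\nu(dX)\leq5(a+1)
\end{equation}
for all $\tau>0$. The matrix $\E\bZ$ has the eigenvalue $a+1$ if and only if $\bZ=\gamma uu^*$, where $u$ is a fixed unit vector and $\gamma$ is a gamma variable of shape $a+1$. This matrix is a factor for every $u$.
\end{theorem}

The best constant in the second bound therefore lies between $1$ and $4/e\approx1.47$; we do not determine it. For the LUP, the two theorems have the following consequence.

\begin{corollary}\label{cor:process}
Let $\{\bM(t)\}_{t\geq0}$ be a non-decreasing c\`adl\`ag process in $\Her_N$ with independent increments, whose restriction to integer times is the LUP. Let $\Delta\bM(t)$ denote its jump at time $t$.
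\begin{enumerate}
\item[(i)] There is a deterministic countable set $D\subset(0,1]$ such that
\[
\E\sum_{t\in D}\tr\Delta\bM(t)\geq\E\tr\bM(1)-\frac4e=N^2-\frac4e.
\]
\item[(ii)] For every $\tau>0$, the jumps in $(0,1]$ of trace at most $\tau$ have expected total trace at most $C'\tau(1+\tau)$, where $C'$ is an absolute constant.
\end{enumerate}
The constant $4/e$ cannot be replaced by a number below $1$, and (ii) has the optimal order for $\tau\leq N$.
\end{corollary}

Another way to seek a continuous-time extension is to give up the matrices and ask only for a time-homogeneous Markov evolution of the eigenvalues. In Section~\ref{sec:markov} we show that this is impossible for $N\geq2$, when the transition kernel is prescribed from every real initial spectrum. The shortest step into which unit time can then be divided is $1/N$.

\section{Infinitely divisible factors of the LUE}\label{sec:ID}

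We begin with the two tools used in both theorems. Recall that $\bW\sim\LUE(N,a)$ satisfies
\begin{equation}\label{laplace}
\E e^{\tr B\bW}=\det(I-B)^{-(N+a)}
\end{equation}
when $I-B$ is positive definite, and that the expectation is infinite for all other $B\in\Her_N$. We write $g$ for a standard complex Gaussian vector, normalised by $\E gg^*=I$. By~\eqref{laplace}, adding an independent matrix $gg^*$ to $\bW$ raises $a$ by one.

Fix a unit vector $u\in\C^N$. For a positive definite matrix $W$, let $v(W)$ be the minimiser of $v^*Wv$ subject to $u^*v=1$, and let $S(W)$ be the minimum. Then
\begin{equation}\label{schur}
Wv(W)=S(W)u,\qquad S(W)=\frac1{u^*W^{-1}u}.
\end{equation}
The following facts about this Schur complement are classical. Their proof is recalled in Appendix~\ref{app}.

\begin{lemma}\label{lem:schur}
Let $\bW\sim\LUE(N,a)$. Then $S(\bW)$ is a gamma variable of shape $a+1$, and it is independent of the positive semi-definite matrix $\bW-S(\bW)uu^*$. The vector $z=v(\bW)-u$ satisfies $\E zz^*\leq I/(a+1)$. If $a>0$, then $\E\bW^{-1}=I/a$.
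\end{lemma}

The second tool is exponential tilting, combined with the symmetry of the positive definite cone.

\begin{lemma}\label{lem:tilt}
Let $\bX_1,\ldots,\bX_m$ be a factorisation of $\LUE(N,a)$ and let $A$ be positive definite. Let $\bX_1^A,\ldots,\bX_m^A$ be independent, with laws given by
\begin{equation}\label{tilt}
\E f(\bX_i^A)=\frac{\E\big[f(A^{1/2}\bX_iA^{1/2})\,e^{-\tr(A-I)\bX_i}\big]}{\E\,e^{-\tr(A-I)\bX_i}}.
\end{equation}
Then $\bX_1^A,\ldots,\bX_m^A$ is again a factorisation of $\LUE(N,a)$.
\end{lemma}

\begin{proof}
The denominators are finite, since their product is $\det(A)^{-(N+a)}$. Reweighting the joint law by $\prod_ie^{-\tr(A-I)\bX_i}$ preserves independence and gives the sum a density proportional to $\det(X)^ae^{-\tr AX}$. The linear map $X\mapsto A^{1/2}XA^{1/2}$ sends this law to $\LUE(N,a)$.
\end{proof}

To prove Theorem~\ref{thm:ID}, we let $A$ degenerate to rank one. The jumps of $\bZ$ then collapse onto a single ray, where they must fit inside the Schur complement.

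\begin{proof}[Proof of Theorem~\ref{thm:ID}]
An infinitely divisible law on the positive semi-definite cone is the law of a constant $B\geq0$ plus the sum of the points of a Poisson process on the cone with intensity $\nu$, see~\cite{Skorohod}. We have $\bW\geq\bZ\geq B$ with $\bW\sim\LUE(N,a)$. Since zero lies in the support of $\bW$, we get $B=0$, and so $\E\bZ=\int X\nu(dX)$. We claim that
\begin{equation}\label{key}
\int(w^*Xw)\,e^{-w^*Xw}\,e^{\tr X}\,\nu(dX)\leq a+1\qquad\text{for every }w\in\C^N.
\end{equation}

Let $w\neq0$ and $u=w/|w|$. Let $\nu_R$ be the restriction of $\nu$ to $\{1/R\leq\tr X\leq R\}$, and let $\bZ_R$ be the sum of the Poisson points in this set. Then $\bZ_R$ and $\bY=\bW-\bZ_R$ form a factorisation. We apply Lemma~\ref{lem:tilt} with $A=ww^*+\varepsilon I$. The matrix $\bZ_R^A$ is compound Poisson, and its intensity is the image of $e^{\tr X-\tr AX}\nu_R(dX)$ under $X\mapsto A^{1/2}XA^{1/2}$.

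As $\varepsilon\to0$ we have $A^{1/2}XA^{1/2}\to(w^*Xw)uu^*$. The measure $\nu_R$ is finite and compactly supported, so $\bZ_R^A$ converges in law to $\zeta uu^*$, where $\zeta\geq0$ is compound Poisson with
\[
\E\zeta=\int(w^*Xw)\,e^{-w^*Xw}\,e^{\tr X}\,\nu_R(dX).
\]
The matrices $\bY^A$ are tight, because each lies between zero and a $\LUE(N,a)$ matrix. Passing to a subsequence, we obtain a matrix $\bW_0\sim\LUE(N,a)$ with $\bW_0\geq\zeta uu^*$. The definition of $S$ gives $S(\bW_0)\geq\zeta$, so $\E\zeta\leq a+1$ by Lemma~\ref{lem:schur}. Letting $R\to\infty$ proves~\eqref{key}.

The first bound in~\eqref{ID} follows by taking $w=u$ to be a unit vector, since $u^*Xu\leq\tr X$.

For the other two, we take $w=\sqrt s\,g$ with $s>0$ and average over $g$. Let $\lambda_1\geq\cdots\geq\lambda_N\geq0$ be the eigenvalues of $sX$ and let $r$ be their sum. The variable $y=sg^*Xg$ satisfies $\E e^{-\theta y}=\prod_j(1+\theta\lambda_j)^{-1}$. Differentiating at $\theta=1$ gives
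\[
\E\,ye^{-y}=\sum_j\frac{\lambda_j}{1+\lambda_j}\prod_\ell\frac1{1+\lambda_\ell}
\geq\frac{r}{1+\lambda_1}\cdot\frac{e^{-(r-\lambda_1)}}{1+\lambda_1}\geq\frac e4\,re^{-r},
\]
because $e^\lambda/(1+\lambda)^2$ is smallest at $\lambda=1$. Therefore
\[
\int(s\tr X)\,e^{-s\tr X}\,e^{\tr X}\,\nu(dX)\leq\frac4e(a+1).
\]
The choice $s=1$ gives the second bound. For the third, take $s=(\log2)/\tau$. We have $re^{-r}\geq\frac12\log2$ on $[\log2,2\log2]$, and $8/(e\log2)<5$.

Finally, suppose that $u^*(\E\bZ)u=a+1$ for a unit vector $u$. By~\eqref{key} with $w=u$, $\nu$-almost every $X$ satisfies $u^*Xu=0$ or $u^*Xu=\tr X$. In the second case $X$ lies on the ray $\{ruu^*:r>0\}$. Hence $\gamma=u^*\bZ u$ satisfies $\gamma uu^*\leq\bZ\leq\bW$, and so $\gamma\leq S(\bW)$. The means agree, so $\gamma=S(\bW)$ almost surely. The restriction of $\nu$ to the ray is therefore the gamma L\'evy measure $(a+1)e^{-r}dr/r$.

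This part of $\nu$ alone gives equality in~\eqref{key} for every $w$ with $u^*w\neq0$. Letting $w$ run through a basis of such vectors, we see that $\nu$ has no mass off the ray. Thus $\bZ=\gamma uu^*$. Conversely, this matrix is a factor by Lemma~\ref{lem:schur}, and its mean is $(a+1)uu^*$.
\end{proof}

\section{Small summands of the LUE}\label{sec:small}

In the last proof we discarded the large jumps before tilting. A general factor cannot be truncated in this way, so Theorem~\ref{thm:small} needs a different argument. It starts from the identity
\begin{equation}\label{sumrule}
\sum_i\E\big[v(\bW)^*\bX_i\,v(\bW)\big]=\E S(\bW)=a+1,\qquad\bW=\sum_i\bX_i.
\end{equation}
We will count the summands that fall in the set
\[
\cA_\tau(u)=\{X\geq0:\ \tr X\leq\tau,\ u^*Xu\geq1\},\qquad\tau\geq1.
\]
If $v(\bW)$ were independent of $\bX_i$, each of them would contribute a constant to~\eqref{sumrule}. We control the dependence by resampling one summand. Leave-one-out arguments are standard for sample covariance matrices~\cite{BS}, but here the law of $\bW-\bX_i$ is unknown. What we use instead is that replacing $\bX_i$ by an independent copy gives an exact LUE matrix.

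For $X\geq0$ we write $|w|_X=(w^*Xw)^{1/2}$, which is a seminorm in $w$.

\begin{lemma}\label{lem:perturb}
Let $Y$ be positive definite, and let $0\leq X\leq Y$ and $0\leq X'\leq Y$. Put $v=v(Y+X)$ and $v'=v(Y+X')$. Then
\[
|v'|_X\leq2|v|_X+|v'|_{X'}.
\]
\end{lemma}

\begin{proof}
The vector $d=v-v'$ is orthogonal to $u$. By~\eqref{schur}, $d^*(Y+X)v=d^*(Y+X')v'=0$. Hence
\[
|d|_Y^2=d^*X'v'-d^*Xv\leq|d|_{X'}|v'|_{X'}+|d|_X|v|_X\leq|d|_Y\big(|v'|_{X'}+|v|_X\big).
\]
It follows that $|d|_X\leq|d|_Y\leq|v'|_{X'}+|v|_X$. The triangle inequality $|v'|_X\leq|v|_X+|d|_X$ completes the proof.
\end{proof}

We first treat the summands that are small with probability bounded away from zero.

\begin{proposition}\label{prop:typical}
Let $a\geq0$ and $\tau\geq1$. Given a factorisation of $\LUE(N,a)$, let $J$ be the set of indices $i$ with $\prob(\tr\bX_i\leq4\tau)\geq1/16$. Then for every unit vector $u$,
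\[
\sum_{i\in J}\prob\big(\bX_i\in\cA_\tau(u)\big)\leq C_0(a+\tau),
\]
where $C_0$ is an absolute constant.
\end{proposition}

\begin{proof}
Append $\lceil2^{14}\tau\rceil$ independent summands of the form $gg^*$. The new sum $\bW$ has law $\LUE(N,b)$ with $b=a+\lceil2^{14}\tau\rceil$. For a deterministic $X\geq0$, Lemma~\ref{lem:schur} and Markov's inequality give
\begin{align}
\prob\big(X\not\leq\tfrac12\bW\big)&\leq\prob\big(\tr\bW^{-1}X>\tfrac12\big)\leq\frac{2\tr X}b,\label{markov1}\\
\prob\big(|v(\bW)-u|_X>\tfrac12\big)&\leq\frac{4\tr X}b.\label{markov2}
\end{align}
Fix $i\in J$, and put $\bX=\bX_i$ and $\bY=\bW-\bX$. Let $\bX'$ be a copy of $\bX$ independent of everything else, and put $\bW'=\bY+\bX'$. Then $\bW'\sim\LUE(N,b)$ is independent of $\bX$, and $\bW$ is independent of $\bX'$.

We first show that $\bY$ often dominates $\bX'$. By~\eqref{markov1} and the definition of $J$, the event
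\[
\tr\bX\leq4\tau,\qquad\tr\bX'\leq4\tau,\qquad\bX\leq\tfrac12\bW',\qquad\bX'\leq\tfrac12\bW
\]
has probability at least $2^{-8}-16\tau/b$. On this event,
\[
\bX'\leq\tfrac12\bY+\tfrac12\bX\leq\tfrac34\bY+\tfrac14\bX',
\]
so that $\bX'\leq\bY$. Therefore
\begin{equation}\label{dominate}
\prob(\bX'\leq\bY)\geq2^{-8}-16\tau/b.
\end{equation}

Now condition on $\bX=X$ with $X\in\cA_\tau(u)$. This does not change the law of $(\bY,\bX')$. By~\eqref{markov1}, \eqref{markov2} and~\eqref{dominate}, the event
\[
\bX'\leq\bY,\qquad X\leq\tfrac12\bW',\qquad|v(\bW')-u|_X\leq\tfrac12
\]
has probability at least $2^{-8}-22\tau/b\geq2^{-9}$. On this event we have $X\leq\frac12\bW'\leq\bY$, so $\bY$ is positive definite and Lemma~\ref{lem:perturb} applies. Since $|u|_X\geq1$, it gives
\[
\tfrac12\leq|v(\bW')|_X\leq2|v(\bW)|_X+|v(\bW')|_{\bX'}.
\]
The variables $|v(\bW)|_{\bX}$ and $|v(\bW')|_{\bX'}$ have the same unconditional law. Squaring, integrating over $X$ and using Minkowski's inequality, we obtain
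\[
2^{-11}\,\prob\big(\bX_i\in\cA_\tau(u)\big)
\leq\E\big(2|v(\bW)|_{\bX}+|v(\bW')|_{\bX'}\big)^2
\leq9\,\E\big[v(\bW)^*\bX_i\,v(\bW)\big].
\]
We sum over $i\in J$ and use~\eqref{sumrule} with $b$ in place of $a$. The sum in the proposition is then at most $9\cdot2^{11}(b+1)\leq C_0(a+\tau)$.
\end{proof}

Summands that are rarely small could still matter, since there may be many of them. However, tilting makes them much more likely to be small. We exploit this by considering all factorisations at once.

\begin{proposition}\label{prop:all}
Let $a\geq0$ and $\tau\geq1$. For every factorisation of $\LUE(N,a)$ and every unit vector $u$,
\[
\sum_i\prob\big(\bX_i\in\cA_\tau(u)\big)\leq2C_0(a+\tau).
\]
\end{proposition}

\begin{proof}
Fix $N$, $a$ and $u$. Let $K$ be the supremum of the left-hand side divided by $a+\tau$, over all factorisations and all $\tau\geq1$. The left-hand side is at most $\sum_i\E u^*\bX_iu=N+a$, so $K$ is finite.

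Take any factorisation and any $\tau\geq1$. Let $J$ be as in Proposition~\ref{prop:typical}, and apply Lemma~\ref{lem:tilt} with $A=(1+1/\tau)I$. For $i\notin J$, the denominator in~\eqref{tilt} is
\[
\E\,e^{-\tr\bX_i/\tau}\leq\frac1{16}+e^{-4}<\frac1{4e}.
\]
If $X\in\cA_\tau(u)$, then $e^{-\tr X/\tau}\geq1/e$ and $(1+1/\tau)X\in\cA_{\tau+1}(u)$. Hence
\[
\sum_{i\notin J}\prob\big(\bX_i\in\cA_\tau(u)\big)
\leq\frac14\sum_i\prob\big(\bX_i^A\in\cA_{\tau+1}(u)\big)
\leq\frac K4(a+\tau+1)\leq\frac K2(a+\tau).
\]
Adding the bound for $i\in J$ and taking the supremum gives $K\leq C_0+K/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
A summand of trace $\tau$ need not have much weight in any one direction. We create such a direction by a random tilt of rank one.

Let $\tau>0$, let $g$ be independent of the factorisation, and put $y(X)=2g^*Xg/\tau$. If $X\geq0$ is fixed and $\tau\leq\tr X\leq2\tau$, then $2\leq\E y(X)\leq4$ and $\E y(X)^2\leq2(\E y(X))^2$. The Paley--Zygmund and Markov inequalities give
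\begin{equation}\label{PZ}
\prob\big(1\leq y(X)\leq64\big)\geq\frac18-\frac1{16}=\frac1{16}.
\end{equation}
Now fix $g\neq0$, and put $u=g/|g|$ and $A=I+2gg^*/\tau$. For every $X\geq0$ we have
\[
\tr(A-I)X=y(X),\qquad
\tr A^{1/2}XA^{1/2}=\tr X+y(X),\qquad
u^*A^{1/2}XA^{1/2}u\geq y(X).
\]
The denominators in~\eqref{tilt} are at most one. By Proposition~\ref{prop:all},
\begin{align*}
\sum_i\prob\big(\tau\leq\tr\bX_i\leq2\tau,\ 1\leq y(\bX_i)\leq64\big)
&\leq e^{64}\sum_i\prob\big(\bX_i^A\in\cA_{2\tau+64}(u)\big)\\
&\leq2e^{64}C_0(a+2\tau+64).
\end{align*}
Averaging over $g$ and using~\eqref{PZ} proves~\eqref{count}. We have made no attempt to optimise the constant. Applying~\eqref{count} to the intervals $[2^{-j}\tau,2^{1-j}\tau]$ for $j\geq1$ and summing gives~\eqref{mass}, after doubling $C$.

For the lower bound we use Bartlett's decomposition~\cite{Bartlett,Goodman}. It states that $\mathbf T\mathbf T^*\sim\LUE(N,a)$ when $\mathbf T$ is lower triangular with independent entries, $\mathbf T_{jj}$ is the square root of a gamma variable of shape $a+N-j+1$, and the entries below the diagonal are standard complex Gaussians. The columns $\mathbf t_j$ of $\mathbf T$ give a factorisation
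\begin{equation}\label{bartlett}
\mathbf t_1\mathbf t_1^*,\ \ldots,\ \mathbf t_N\mathbf t_N^*,
\end{equation}
in which $\tr\mathbf t_j\mathbf t_j^*$ is gamma of shape $a+2(N-j)+1$. The last $k$ terms add up to a $\LUE(k,a)$ matrix placed in the lower right corner. We also use that a gamma variable $\gamma_s$ of shape $s$ satisfies
\begin{equation}\label{sizebias}
\E[\gamma_s\one_{\gamma_s\leq\tau}]=s\,\prob(\gamma_{s+1}\leq\tau).
\end{equation}

Suppose that $6\leq\tau\leq N$, and let $k=\lfloor\tau/6\rfloor\geq\tau/12$. Split the $\LUE(k,a)$ corner into $\lfloor a\rfloor$ matrices $gg^*$ with $g\in\C^k$, and the $k$ Bartlett factors of $\LUE(k,a-\lfloor a\rfloor)$. Each of these has a gamma distributed trace of shape at most $2k$, and the shapes add up to $k(a+k)$. By~\eqref{sizebias} and Markov's inequality, they contribute at least $k(a+k)/2$ to the left-hand side of~\eqref{mass}.

Suppose instead that $\tau<6$. Split the $1\times1$ corner into $m$ gamma variables of shape $(a+1)/m$. By~\eqref{sizebias}, their contribution tends to $(a+1)(1-e^{-\tau})$ as $m\to\infty$. In both cases we obtain at least $c\tau(a+1+\tau)$.
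\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:process}]
Let $D$ be the set of $t\in(0,1]$ with $\prob(\Delta\bM(t)\neq0)>0$, which is countable. For $t\leq1$ put
\[
\bZ(t)=\bM(t)-\sum_{s\in D,\ s\leq t}\Delta\bM(s).
\]
The sum converges and $\bZ(t)\geq0$, because $\bM$ is non-decreasing. Removing the jumps at finitely many fixed times leaves a process with independent increments that is independent of the removed jumps. Both properties pass to the limit. The process $\bZ$ has no fixed discontinuities, so it is continuous in probability, and $\bZ(1)$ is infinitely divisible by~\cite[Theorem~9.1]{Sato}. Since $\bZ(1)$ is a factor of $\LUE(N,0)$, Theorem~\ref{thm:ID} gives~(i).

The increments of $\bM$ over the dyadic intervals of length $2^{-j}$ in $(0,1]$ form a factorisation of $\LUE(N,0)$. For large $j$, any finitely many jumps of trace at most $\tau$ lie in distinct intervals, and the increments over these intervals have trace at most $2\tau$. Fatou's lemma and~\eqref{mass}, with $2\tau$ in place of $\tau$, give~(ii).

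For optimality, take $a=0$ in~\eqref{bartlett}. Produce the last factor by a standard gamma process in the $(N,N)$ entry, and add $\mathbf t_j\mathbf t_j^*$ at time $j/N$ for $j<N$. Repeat this independently on each unit interval. The jumps at fixed times in $(0,1]$ have expected total trace $N^2-1$. The jumps of trace at most $\tau$ contribute at least $1-e^{-\tau}$. For $6\leq\tau\leq N$ they contribute at least $\lfloor\tau/6\rfloor^2/2$, by~\eqref{sizebias}.
\end{proof}

\section{Markov roots for the eigenvalues of the LUP}\label{sec:markov}

Let $\R^N_\geq=\{x\in\R^N:x_1\geq\cdots\geq x_N\}$. For a positive integer $t$ and $x\in\R^N_\geq$, let $P_t(x,\cdot)$ be the law of the ordered eigenvalues of $\diag(x)+\bW$, where $\bW\sim\LUE(N,N(t-1))$. Apart from the ordering, this is the determinantal transition kernel computed in~\cite[Theorem~2.1]{Ipsen}. A \emph{Markov $k$-th root} of $P_t$ is a Markov kernel $Q$ on $\R^N_\geq$ such that $Q^k(x,\cdot)=P_t(x,\cdot)$ for every $x$. We do not assume that $Q$ comes from a matrix model, or that it has any regularity beyond measurability.

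\begin{theorem}\label{thm:roots}
Let $N\geq2$, let $t$ and $k$ be positive integers, and put $s=t/k$. Then $P_t$ has a Markov $k$-th root if and only if $s>1-1/N$ or $Ns$ is an integer, and the root is then unique. In particular, $P_1$ has a Markov $k$-th root if and only if $k$ divides $N$, and no continuous-time Markov transition semigroup on $\R^N_\geq$ has $P_1$ as its kernel at time one.
\end{theorem}

We use two classical results.
\begin{itemize}
\item \emph{Gindikin's theorem}~\cite{Gindikin}. For $p>0$, the function $\det(I-B)^{-p}$, defined for $I-B$ positive definite, is the Laplace transform $\E e^{\tr B\bX}$ of a random matrix in $\Her_N$ if and only if $p$ is an integer or $p>N-1$.
\item \emph{Deny's theorem}~\cite{Deny}. Let $\xi$ be a random vector in $\R^d$ whose support generates $\R^d$ as a closed group, and let $\lambda>0$. If $h\geq0$ is locally integrable and $\E h(\cdot+\xi)=\lambda h$, then $h(x)=\int e^{\langle b,x\rangle}\rho(db)$ almost everywhere. Here $\rho$ is a unique positive measure on $\{b:\E e^{\langle b,\xi\rangle}=\lambda\}$.
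\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:roots}]
If the condition on $s$ holds, Gindikin's theorem with $p=Ns$ provides a unitarily invariant random matrix. Adding it to $\diag(x)$ defines a root, by~\eqref{laplace}.

Conversely, let $Q$ be a root of $P=P_t$. For $\alpha\in\Omega=(-\infty,1)^N$, put
\[
\varphi_\alpha(x)=\int_{U(N)}e^{\tr\diag(\alpha)U\diag(x)U^*}dU,\qquad
\lambda(\alpha)=\prod_{j=1}^N(1-\alpha_j)^{-Nt},
\]
where $dU$ is the normalised Haar measure. Then $P\varphi_\alpha=\lambda(\alpha)\varphi_\alpha$. We will show that $\varphi_\alpha$ is also an eigenfunction of $Q$.

\emph{Step 1: $Q$ permutes the rays spanned by the $\varphi_\alpha$.} Let $\lambda>0$. Suppose that $h:\R^N_\geq\to[0,\infty]$ is Borel, finite on a dense set, and satisfies $Ph=\lambda h$. View $h$ as a unitarily invariant function on $\Her_N$. If $h(X)<\infty$, then $\E h(X+\bW)<\infty$, so $h$ is locally integrable on the set of $H$ with $H-X$ positive definite. These open sets cover $\Her_N$, so Deny's theorem applies. The resulting representation holds at every point, as we see by applying $P$, because $\bW$ has a density. Its right-hand side is convex and finite almost everywhere, hence finite everywhere. By uniqueness, the representing measure is unitarily invariant. Thus
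\[
h=\int\varphi_\alpha\,\rho(d\alpha)
\]
for a unique measure $\rho$ on the ordered $\alpha\in\Omega$ with $\lambda(\alpha)=\lambda$. Let $H_\lambda$ be the cone of all such functions $h$. Its extreme rays are spanned by these $\varphi_\alpha$.

If $h\in H_\lambda$, then $PQh=\lambda Qh$. Moreover $Q^{k-1}(Qh)=\lambda h$ is finite. Hence $Qh$ is finite almost everywhere for each measure $Q^{k-1}(z,\cdot)$, and therefore for each $P(x,\cdot)$. Since $P(x,\cdot)$ charges every neighbourhood of $x$, the function $Qh$ is finite on a dense set. So $Q$ maps $H_\lambda$ linearly into itself. It is a bijection, because $Q^k$ acts as multiplication by $\lambda$, and so it permutes the extreme rays. We conclude that
\begin{equation}\label{sigma}
Q\varphi_\alpha=\kappa(\alpha)\varphi_{\sigma(\alpha)},\qquad\lambda(\sigma(\alpha))=\lambda(\alpha),
\end{equation}
where $\kappa(\alpha)>0$ and $\sigma(\alpha)\in\Omega$ is ordered. The map $\sigma$ is symmetric in the coordinates of $\alpha$, and $\sigma^k$ is the identity on ordered vectors.

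\emph{Step 2: $\sigma$ fixes every ordered vector.} For each $x$, the function $\alpha\mapsto\log Q\varphi_\alpha(x)$ is convex on $\Omega$, by H\"older's inequality. For ordered $\beta$ and $x$, the maximum of $\tr\diag(\beta)U\diag(x)U^*$ over $U$ is $\sum_j\beta_jx_j$. Hence
\[
\lim_{R\to\infty}\frac1R\log Q\varphi_\alpha(Rx)=\sum_j\sigma(\alpha)_j\,x_j
\]
is convex in $\alpha$ for every $x\in\R^N_\geq$.

Write $\Sigma_j(\beta)=\beta_1+\cdots+\beta_j$. Taking $x=(1,\ldots,1,0,\ldots,0)$ shows that $\Sigma_j\circ\sigma$ is convex. It is bounded above by $j$ on $(-\infty,1)^N$, so it is non-decreasing in each coordinate. Taking $x=(-1,\ldots,-1)$ shows that $\Sigma_N\circ\sigma$ is affine. By symmetry it equals $c_1\Sigma_N+c_2$, with $c_1\geq0$. Since $\sigma^k$ is the identity, $c_1=1$ and $c_2=0$. Thus $\sigma$ preserves both $\sum_j(1-\alpha_j)$ and $\prod_j(1-\alpha_j)$.

Suppose, by induction on $j\geq1$, that $\sigma$ preserves the first $j-1$ coordinates of every ordered vector. Given an ordered $\alpha$, let
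\[
\alpha'=(\alpha_1,\ldots,\alpha_{j-1},\alpha_j,\ldots,\alpha_j).
\]
The numbers $1-\sigma(\alpha')_\ell$ with $\ell\geq j$ have arithmetic mean and geometric mean both equal to $1-\alpha_j$. They are therefore all equal, and $\sigma(\alpha')=\alpha'$. Since $\alpha\leq\alpha'$ coordinatewise, monotonicity gives
\[
\Sigma_j(\sigma(\alpha))\leq\Sigma_j(\sigma(\alpha'))=\Sigma_j(\alpha).
\]
Iterating $\sigma$ brings us back to $\alpha$ after $k$ steps, so equality must hold. This completes the induction.

\emph{Step 3: conclusion.} By~\eqref{sigma} we now have $Q\varphi_\alpha=\lambda(\alpha)^{1/k}\varphi_\alpha$. If $y\sim Q(x,\cdot)$ and $U$ is an independent Haar unitary, this identity gives the Laplace transform of $U\diag(y)U^*$ near zero. Hence $Q$ is unique. For $x=0$ the transform is $\det(I-B)^{-Ns}$, and Gindikin's theorem gives the condition on $s$.

When $t=1$ and $k\geq2$, we have $s\leq1/2\leq1-1/N$, so the condition says that $k$ divides $N$. A continuous-time semigroup would provide roots of every order.
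\end{proof}

\appendix

\section{Schur complements and positivity of summands}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:schur}]
The case $N=1$ is immediate. For $N\geq2$, write $W$ in blocks with respect to $\C u\oplus u^\perp$. Then $z=-W_{22}^{-1}W_{21}$ and $S=W_{11}-z^*W_{22}z$, and
\[
\det W=S\det W_{22},\qquad\tr W=S+z^*W_{22}z+\tr W_{22}.
\]
The change of variables from $W$ to $(S,z,W_{22})$ contributes the Jacobian $\det(W_{22})^2$. The joint density of the new variables is therefore proportional to
\[
S^ae^{-S}\cdot\det(W_{22})e^{-z^*W_{22}z}\cdot\det(W_{22})^{a+1}e^{-\tr W_{22}}.
\]
So $S$ is gamma of shape $a+1$ and is independent of $(z,W_{22})$. This pair determines $W-Suu^*$, which is positive semi-definite by the definition of $S$. For $a>0$ we get $\E u^*\bW^{-1}u=\E S^{-1}=1/a$. As $u$ is arbitrary, $\E\bW^{-1}=I/a$.

Finally, $\bW_{22}\sim\LUE(N-1,a+1)$. Given $\bW_{22}$, the vector $z$ is a centred complex Gaussian with covariance $\bW_{22}^{-1}$. Hence $\E zz^*=(I-uu^*)/(a+1)$.
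\end{proof}

\begin{lemma}\label{lem:shift}
Let $\bX_1,\ldots,\bX_m$ be independent Hermitian random matrices whose sum has law $\LUE(N,a)$. Then there are deterministic $B_i\in\Her_N$ with $\sum_iB_i=0$ such that $\bX_i-B_i\geq0$ almost surely.
\end{lemma}

\begin{proof}
Let $F_i$ be the support of $\bX_i$. The set $F_1+\cdots+F_m$ is a dense subset of the positive semi-definite cone. Fixing one point in each of the other supports shows that each $F_i$ is bounded below.

Choose points $X_i^{(\ell)}\in F_i$ with $\sum_iX_i^{(\ell)}\to0$. They are bounded below and their sum is bounded, so they are bounded. A subsequence converges to points $B_i\in F_i$ with $\sum_iB_i=0$. For $X\in F_i$ we then have $X-B_i=X+\sum_{j\neq i}B_j\geq0$.
\end{proof}

\end{document}
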